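\documentclass[11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\KL}{\mathsf{D}_{\mathsf{KL}}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\snk}{\mathsf{t}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\GIP}{\mathsf{GIP}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1.}}

\begin{document}

\title[A Near-Quadratic Barrier for Mini-Batch EOT Estimation]{A Near-Quadratic Barrier for Mini-Batch Estimation of Entropic Optimal Transport at Small Regularization}
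\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural estimators of entropic optimal transport (EOT) are trained on mini-batches in order to avoid the quadratic cost of Sinkhorn's algorithm. We show that at small regularization the worst-case saving is limited, whatever the architecture, loss, or optimizer. Fix $d\ge5$ and the quadratic cost on $[-1,1]^d$. Consider an estimator that keeps $S$ bits of state while it reads $T$ samples, either fresh or drawn with replacement from a dataset. If, at some regularization $\eps\le\delta$, its mean error is at most $\delta$ for all pairs of marginals, then $ST\ge\delta^{-(d-2)+o(1)}$. The plug-in estimator, which stores all of its data, has $ST\lesssim\delta^{-d}\log(1/\delta)$. Thus, for $\eps\le n^{-2/d}$, reaching the minimax error $n^{-2/d}$ in $n^{1+o(1)}$ steps takes $n^{1-4/d-o(1)}$ bits of memory, although the output is one number. The proof constructs flow networks whose value is hidden from almost linearly many queries, realizes them as transport problems, and transfers the query bound to i.i.d.\ streams.
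\end{abstract}

\maketitle

\section{Introduction}

The entropic optimal transport (EOT) cost between probability measures $\mu,\nu$ on $\mathbb R^d$ is
\begin{equation}\label{eq:EOT}
\OT^\eps(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int\tfrac12\|x-y\|^2\,d\pi(x,y)+\eps\KL(\pi\|\mu\otimes\nu),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings and $\eps\ge0$. The usual estimator inserts the empirical measures of $n$ samples into \eqref{eq:EOT} and runs Sinkhorn's algorithm \cite{Cut13}. It keeps the whole dataset and spends order $n^2$ operations per iteration.

Wang and Goldfeld \cite{WG24} proposed instead to parametrize the dual potential by a neural network (NN) with $k$ neurons and to train it on mini-batches. Their error bound has the form
\begin{equation}\label{eq:WG}
O\big(\operatorname{poly}(1/\eps)(k^{-1/2}+n^{-1/2})\big),
\end{equation}
which leads to the scaling $k\asymp n$. At that width, one epoch again costs order $n^2$. It is natural to hope that this is an artifact of shallow NNs, of the loss, or of the analysis. Approximation theory cannot decide the matter, because an estimator of the cost need not represent the potential. Shannon entropy is a cautionary example. Its variational formula involves an entire probability vector, yet a constant number of memory words suffices to estimate it to fixed accuracy from nearly the optimal number of samples \cite{ABIS19,AMNW22}. This work shows that EOT with small $\eps$ admits no such shortcut.

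\subsection{Contributions}

We use one feature of mini-batch training: everything retained about past samples is held in the parameters, the optimizer state, and the current batch. Suppose this state has $S$ bits and $T$ samples are read, either fresh or with replacement from a dataset. For fixed $d\ge5$ and $\eps\le\delta$, we prove that worst-case error $\delta$ over distributions on $[-1,1]^d$ requires
\begin{equation}\label{eq:main}
ST\ge\delta^{-(d-2)+o(1)}.
\end{equation}
The plug-in estimator has $S$ and $T$ of order $\delta^{-d/2}$, up to a logarithm. The optimal exponent of $ST$ therefore lies between $d-2$ and $d$, whereas sample complexity alone gives $d/2$.

For dense NNs with logarithmic precision, $ST$ is the training work up to a logarithm. In this regime, no choice of depth, activation, loss, or optimizer saves more than a factor $\delta^{-2-o(1)}$ over one dense Sinkhorn iteration. Moreover, a nearly sample-optimal estimator needs $n^{1-4/d-o(1)}$ bits. Up to the loss $4/d$ in the exponent, the linear model size prescribed in \cite{WG24} is then necessary, unless the mini-batches are that large.

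\subsection{Related Literature}

Guarantees of the type \eqref{eq:WG} were extended to Gromov--Wasserstein alignment in \cite{WG26} and to several marginals in \cite{TGGP25}. Without memory constraints, the minimax rate for $d\ge5$ and $\eps\le1$ is $n^{-2/d}\wedge\eps^{1-d/4}n^{-1/2}$ up to logarithms \cite{LOW26}; see also \cite{NR22,GH24}. Memory--sample tradeoffs are known for parity learning \cite{Raz16} and entropy estimation \cite{Ent26}. A memory bound for Wasserstein estimation in growing dimension is derived from non-Gaussian component analysis in \cite{Mem26}. We know of no earlier polynomial memory lower bound in fixed dimension for estimating a transport cost from i.i.d.\ samples.

In fixed dimension, a long stream reveals each part of the instance many times. This is the setting of the random-query model of Raz and Zhan \cite{RZ20}. Dinur \cite{Din24} proved tradeoffs in that model in terms of total influence, which is small for a Lipschitz functional such as \eqref{eq:EOT}. Zhao et al.\ \cite{Zha26} lift query bounds to sample--memory bounds for sources that are correlated in time. Our argument is in the spirit of query-to-communication lifting \cite{GPW17} and of the comparison between information and discrepancy \cite{BW12}, and it uses the bound of \cite{BNS92}.

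The idea of hiding a flow behind a recursion of hard-to-classify vertices comes from the matching lower bounds of Behnezhad, Roghani, and Rubinstein \cite{BRR23,BRR24}; see \cite{ABRR25} for the earth mover's distance with cost queries. Their nearly linear bounds concern dense graphs. We need bounded degree and exact indistinguishability, and we obtain these from graph lifts and moment matching \cite{MP69,RRSS09}. Andoni, Naor, and Neiman \cite{ANN16} embedded general metrics into the quadratic Wasserstein space over $\mathbb R^3$ to rule out constant-size sketches. Our embedding is different: it combines the Cayley trick \cite{HRS00} with randomized routing \cite{VB81}.

\section{Background and Preliminaries}

\subsection{Notation}

Let $[m]=\{1,\dots,m\}$, and let $\cP_d$ be the set of Borel probability measures on $[-1,1]^d$. We write $\lesssim$ and $O(\cdot)$ for bounds up to constants that depend only on $d$ and a fixed exponent $\gamma$. The squared Hellinger distance is $\sH^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex, at most the total variation distance, and at most $\frac12\KL(P\|Q)$.

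\subsection{Entropic Optimal Transport}

We need two standard facts. The KL term of any coupling is at most the entropy of $\nu$, so for finitely supported $\nu$,
\begin{equation}\label{eq:entgap}
0\le\OT^\eps(\mu,\nu)-\OT^0(\mu,\nu)\le\eps\log|\operatorname{supp}\nu|.
\end{equation}
Also, optimal dual potentials on $[-1,1]^d$ can be chosen $2\sqrt d$-Lipschitz. Hence, moving the mass of each marginal by a distance of at most $\delta$ changes $\OT^\eps$ by $O(\delta)$, uniformly in $\eps$.

\section{Limits of Mini-Batch Estimation of the EOT Cost}

\subsection{Streaming Estimators}

Let $X^n$ and $Y^n$ be independent i.i.d.\ datasets from $\mu$ and $\nu$. An \emph{$(S,T)$-estimator} has a state in $\{0,1\}^S$, with $S\ge1$, and runs for $T$ steps. At each step it receives one point from each dataset, drawn uniformly with replacement, and updates its state. The update is an arbitrary randomized function of the state, the two points, and the step index. The output $\widehat{\OT}$ is a randomized function of the final state.

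We allow $n=\infty$, meaning that every sample is fresh. This case describes a single pass over a dataset of size $T$. The estimator may depend on $d$, $\eps$, $n$, and the target accuracy, and its computation is unrestricted. Its risk is
\[
\mathsf R^\eps:=\sup_{\mu,\nu\in\cP_d}\EE\big|\widehat{\OT}-\OT^\eps(\mu,\nu)\big|.
\]

\subsection{Performance Limits}

\begin{theorem}[Memory--sample tradeoff]\label{thm:main}
Let $d\ge5$.
\begin{enumerate}
\item For every $\beta<d-2$ there is $\delta_0=\delta_0(d,\beta)>0$ with the following property. If $0<\delta\le\delta_0$, $0\le\eps\le\delta_0$, and $n\in\mathbb N\cup\{\infty\}$, then every $(S,T)$-estimator with $\mathsf R^\eps\le\delta$ satisfies
\[
ST\ge(\delta\vee\eps)^{-\beta}.
\]
\item For $0<\delta\le1/2$, $0\le\eps\le1$, and $n=\infty$, there is an $(S,T)$-estimator with $\mathsf R^\eps\le\delta$, $T\lesssim\delta^{-d/2}$, and $S\lesssim\delta^{-d/2}\log(1/\delta)$.
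\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} is proved in Appendix \ref{app:main}. Part (2) is the known plug-in bound and is included for comparison. For part (1), we build a flow network of size about $M$ whose value depends on a hidden bit. The bit changes the value by $M^{1-o(1)}$, but $M^{1-o(1)}$ queries do not reveal it. We realize the network as a transport problem in $\mathbb R^d$, where the bit changes the cost by $M^{-2/(d-2)-o(1)}$. Finally, we show that a streaming estimator behaves as though it made about $ST/M$ queries. The measure $\nu$ is fixed throughout, so the bound also holds when $\nu$ is known.

We next specialize to NNs. Consider a training procedure with $k$ parameters, $O(k)$ auxiliary variables, and mini-batches of size $B$, all stored with $O(\log(1/\delta))$ bits per coordinate. Any mini-batches used for the final evaluation are counted in $T$.

\begin{corollary}[Neural estimators]\label{cor:NN}
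Let $d\ge5$ and $\gamma>0$. For all sufficiently small $\delta$ and all $\eps\le\delta$, such a procedure with $\mathsf R^\eps\le\delta$ satisfies $(k+B)T\ge\delta^{-(d-2)+\gamma}$. In particular, if $n$ is large, $\eps\le n^{-2/d}$, $\delta\asymp n^{-2/d}$, and $T\le n^{1+\gamma}$, then
\[
k+B\ge n^{1-4/d-2\gamma}.
\]
\end{corollary}

Indeed, the procedure is an $(S,T)$-estimator with $S\lesssim(k+B)\log(1/\delta)$. Apply Theorem \ref{thm:main} with $\beta=d-2-\gamma/2$.

\begin{remark}[Training work]
For a dense NN and the mini-batch semi-dual loss, the work per sample is of order $k+B$. The product in Corollary \ref{cor:NN} is then the total work. It is not a lower bound on the running time of methods that touch only a small part of their memory at each step.
\end{remark}

\begin{remark}[Dependence on $\eps$]
Suppose a family of single-pass procedures as above, with $B\le k$, has risk $O(\eps^{-a}k^{-1/2}+\eps^{1-d/4}n^{-1/2})$ for some $a\ge0$ and all $k,n$ and $\eps\le1$. Taking $k\asymp\eps^{-2a-2}$ and $n\asymp\eps^{-d/2}$ gives risk $O(\eps)$, so Corollary \ref{cor:NN} forces $a\ge d/4-2$. Thus, if the statistical term in \eqref{eq:WG} is made optimal, no architecture removes the dimension from the exponent of $\eps$ in the other term.
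\end{remark}

\section{Conclusion}

At small regularization, the product of memory and samples needed to estimate the EOT cost has a worst-case exponent between $d-2$ and $d$. The lower bound covers every training procedure that reads fresh samples or resamples its data with replacement.

Several questions remain. The gap of $2$ between the exponents is open. The bound does not grow once $\delta<\eps$, and it says nothing about fixed $\eps$. Our hard instances are finitely supported, so smooth marginals may allow much smaller models. Lastly, the proof uses independence between draws. It does not cover repeated passes in a fixed or reshuffled order, or full-batch access to the data.

\begin{thebibliography}{AMNW22}
\bibitem[ABIS19]{ABIS19} J. Acharya, S. Bhadane, P. Indyk, and Z. Sun. Estimating entropy of distributions in constant space. \emph{NeurIPS}, 2019.
\bibitem[ABRR25]{ABRR25} A. Azarmehr, S. Behnezhad, M. Roghani, and A. Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. \emph{FOCS}, 2025.
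\bibitem[AMNW22]{AMNW22} M. Aliakbarpour, A. McGregor, J. Nelson, and E. Waingarten. Estimation of entropy in constant space with improved sample complexity. \emph{NeurIPS}, 2022.
\bibitem[ANN16]{ANN16} A. Andoni, A. Naor, and O. Neiman. Impossibility of sketching of the 3D transportation metric with quadratic cost. \emph{ICALP}, 2016.
\bibitem[BNS92]{BNS92} L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. System Sci.}, 45, 1992.
\bibitem[BRR23]{BRR23} S. Behnezhad, M. Roghani, and A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. \emph{FOCS}, 2023.
\bibitem[BRR24]{BRR24} S. Behnezhad, M. Roghani, and A. Rubinstein. Approximating maximum matching requires almost quadratic time. \emph{STOC}, 2024.
\bibitem[BW12]{BW12} M. Braverman and O. Weinstein. A discrepancy lower bound for information complexity. \emph{RANDOM}, 2012.
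\bibitem[Cut13]{Cut13} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem[Din24]{Din24} I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. \emph{SODA}, 2024.
\bibitem[Ent26]{Ent26} Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352.
\bibitem[Fri08]{Fri08} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195, 2008.
\bibitem[GH24]{GH24} M. Groppe and S. Hundrieser. Lower complexity adaptation for empirical entropic optimal transport. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem[GPW17]{GPW17} M. G\"o\"os, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem[HRS00]{HRS00} B. Huber, J. Rambau, and F. Santos. The Cayley trick, lifting subdivisions and the Bohne--Dress theorem on zonotopal tilings. \emph{J. Eur. Math. Soc.}, 2, 2000.
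\bibitem[LOW26]{LOW26} P. K. Leung, R. Okada, and S. L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049.
\bibitem[Mem26]{Mem26} Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
\bibitem[MP69]{MP69} M. Minsky and S. Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem[NR22]{NR22} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.
\bibitem[Raz16]{Raz16} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem[RRSS09]{RRSS09} S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 39, 2009.
\bibitem[RZ20]{RZ20} R. Raz and W. Zhan. The random-query model and the memory-bounded coupon collector. \emph{ITCS}, 2020.
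\bibitem[TGGP25]{TGGP25} D. Tsur, Z. Goldfeld, K. Greenewald, and H. Permuter. Neural estimation for scaling entropic multimarginal optimal transport. arXiv:2506.00573.
\bibitem[VB81]{VB81} L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. \emph{STOC}, 1981.
\bibitem[WG24]{WG24} T. Wang and Z. Goldfeld. Neural estimation of entropic optimal transport. arXiv:2405.06734.
\bibitem[WG26]{WG26} T. Wang and Z. Goldfeld. Neural entropic optimal transport and Gromov-Wasserstein alignment. arXiv:2312.07397, version of February 2026.
\bibitem[Zha26]{Zha26} H. Zhao et al. Exponential quantum advantage in processing massive classical data. Preprint, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

The lower bound relies on two published results. For $\xi\in\{0,1\}^{b\times r}$, let $\GIP(\xi)$ be the parity of the number of all-one rows.

\begin{proposition}[Discrepancy; \cite{BNS92}]\label{prop:BNS}
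Let $f_1,\dots,f_r:\{0,1\}^{b\times r}\to[0,1]$, where $f_a$ does not depend on column $a$. For uniform $\xi$,
\[
\Big|\EE\,(-1)^{\GIP(\xi)}\prod_{a=1}^rf_a(\xi)\Big|\le e^{-b/4^r}.
\]
\end{proposition}

\begin{proposition}[Random expanders; \cite{Fri08}]\label{prop:Fri}
With probability tending to one as $N\to\infty$, the $4$-regular graph generated by two independent uniform permutations of $[N]$ has second eigenvalue at most $7/2$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For part (2), the plug-in estimator with $T$ samples has risk $O(T^{-2/d})$ uniformly in $\eps\le1$, by \cite[Theorem 1.1]{LOW26} after rescaling. The case $\eps=0$ follows by taking a limit. Round the samples to a grid whose mesh is a small multiple of $\delta$, and store them.

We turn to part (1). Fix $\gamma\in(0,1/10)$.

\step{Modules} A \emph{network} is a finite directed multigraph with capacities $w_e\ge0$, a source $\src$, and a sink $\snk$. A \emph{labeling} assigns $p_v\in\{0,1\}$ to each vertex, with $p_\src=1$ and $p_\snk=0$. Set
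\[
\cut(p):=\sum_{e=(u,v)}w_e(p_u-p_v)_+.
\]
The maximum flow value is $\min_p\cut(p)$.

A \emph{module} is a network with $m$ input vertices that have no incoming edges, and with output vertices $o_1,\dots,o_{m'}$. It comes with a constant $\kappa$ and an \emph{encoding}, which assigns to each $z'\in\{0,1\}^{m'}$ a law $\cE(z')$ on $\{0,1\}^m$. Its \emph{load} is the largest total capacity leaving an input. It has \emph{drive} $w$ if, for every $z'$ and every $z\in\operatorname{supp}\cE(z')$, the labelings that equal $z$ on the inputs satisfy
\begin{equation}\label{eq:drive}
\begin{aligned}
\cut(p)&\ge\kappa+w\textstyle\sum_jz'_j(1-p_{o_j})&&\text{for all }p,\\
\cut(p)&=\kappa&&\text{for some }p\text{ with }(p_{o_j})_j=z'.
\end{aligned}
\end{equation}

Modules can be composed. Take a network satisfying \eqref{eq:drive}, and identify its outputs with the inputs of a module of load at most $w$. Suppose $z'$ is in the support of an encoding law of that module. Resetting the identified labels to $z'$ increases the module's cut by at most $w\sum_jz'_j(1-p_{o_j})$. Hence the union satisfies \eqref{eq:drive} with the outputs and drive of the module, and with the sum of the two constants.

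\begin{lemma}[Hiding a bit in a flow]\label{lem:module}
There are integers $m\ge2$ and $D\in[m^{1-\gamma},m]$, and a module with $m$ inputs, one output, load at most $1$, and drive $D$, such that any $D$ coordinates have the same joint law under $\cE(0)$ and $\cE(1)$.
\end{lemma}

The lemma is proved in Appendix \ref{app:module}. The module depends only on $\gamma$. Set
\[
C_0=\log_m(m2^{m+1})+2,\quad r=\lceil(C_0+4)/\gamma\rceil,\quad M=m^R,\quad b=\lceil M^{2\gamma}\rceil,
\]
where the integer $R$ tends to infinity.

\step{The hard network} Take a complete $m$-ary tree of depth $R$. Leaf $i\in[M]$ holds a table $\xi_i\in\{0,1\}^{b\times r}$ and a copy of the branching program that computes $\GIP(\xi_i)$ row by row. This program has length $br$ and width at most $4$, since it only records the running parity and the running product. Each nonterminal node has one outgoing edge of capacity $1$, whose head is determined by the bit that the node reads. We call these edges \emph{switches}. Join $\src$ to the start node by a unit edge, and make the accepting node the output. The leaf satisfies \eqref{eq:drive} with $\kappa=0$, $w=1$, and $z'=\GIP(\xi_i)$; equality is attained by labeling the reachable nodes $1$.

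At each tree node of height $h\ge1$, place the module of Lemma \ref{lem:module} with capacities multiplied by $D^{h-1}$. Its inputs are the outputs of the children. Join the output of the root to $\snk$ by an edge of capacity $D^R$.

For $\theta\in\{0,1\}$, define $\PP_\theta$ as follows. The root has value $\theta$. The children of a node with value $z'$ receive values drawn from $\cE(z')$, independently across nodes. A leaf with value $z_i$ draws $\xi_i$ uniformly from $\GIP^{-1}(z_i)$. By composition, the maximum flow is almost surely
\begin{equation}\label{eq:flow}
F(\xi)=\kappa_*+\theta D^R,
\end{equation}
for a constant $\kappa_*$. Note that $D^R\ge M^{1-\gamma}$.

Finally, replace the edges at $\src$ and at $\snk$ by binary trees, giving each tree edge the total capacity of the original edges below it. This does not change $F$. The degrees are now $O(1)$. Since $D\le m$, the modules and the two trees have total capacity $O(M\log^2M)$. The number of vertices and the total capacity are therefore both $O(Mb)$.

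\step{From flows to transport} The next lemma is proved in Appendix \ref{app:embed}. We write $\xi(\pi)$ for the bit read by a switch $\pi$.

\begin{lemma}[Embedding]\label{lem:embed}
Consider a network with switches that has $N$ vertices, total capacity $W_0$, and degrees $O(1)$, counting both heads of each switch. There are measures $\nu\in\cP_d$, with $O(N)$ atoms, and
\[
\mu_\xi=\mu_*+\frac1W\sum_\pi\delta_{x_{\pi,\xi(\pi)}}\in\cP_d,
\]
such that $\OT^0(\mu_\xi,\nu)=C_*-\lambda F(\xi)$ with $\lambda\gtrsim N^{-2/(d-2)}/W_0$. The objects $\nu,\mu_*,W,x_{\pi,0},x_{\pi,1},C_*$, and $\lambda$ do not depend on $\xi$.
\end{lemma}

A sample from $\mu_\xi$ is thus either independent of $\xi$ or a function of a pair $(\pi,\xi(\pi))$. We may give the estimator that pair. All leaves have the same number of switches, so each leaf is sampled with probability at most $1/M$.

Set $\delta_M=M^{-2/(d-2)-5\gamma}$. By \eqref{eq:flow} and $d\ge5$, the values of $\OT^0$ under $\PP_0$ and $\PP_1$ differ by
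\begin{equation}\label{eq:gap}
\lambda D^R\gtrsim(Mb)^{-2/(d-2)}M^{-\gamma}b^{-1}\gtrsim M^{2\gamma/3}\delta_M.
\end{equation}
By \eqref{eq:entgap}, the values of $\OT^\eps$ are separated by the same order whenever $\eps\le\delta_M$.

\step{From streams to queries} The next lemma, proved in Appendix \ref{app:lift}, identifies the leaves that an algorithm has effectively queried.

\begin{lemma}[Queried leaves]\label{lem:lift}
Consider a stream that is i.i.d.\ given $\xi$. Each sample contains $(\pi,\xi(\pi))$ with a fixed probability $\omega_\pi$, and its remaining content is generated without using $\xi$. Assume $\sum\omega_\pi\le M^{\gamma-1}$ over the switches of each leaf. Let an algorithm have $S$ bits and $T\ge M^{1-\gamma/2}$ steps, with $ST\le M^{2-4\gamma}$.

For large $M$, there is a random transcript, with law depending on $\xi$, that determines a set $\cA\subseteq[M]$ and a final state. The latter is within total variation $o(1)$ of the algorithm's final state. Moreover:
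\begin{enumerate}
\item $\EE|\cA|\lesssim M^{1-2\gamma}\log M$ for every $\xi$.
\item Fix $i$, the tables $\xi_j$ for $j\ne i$, and a set of transcripts $\cF\subseteq\{i\notin\cA\}$. The probabilities of $\cF$ for $\xi_i$ uniform on $\GIP^{-1}(0)$ and for $\xi_i$ uniform on $\GIP^{-1}(1)$ differ by $O(M^{1-C_0})$.
\end{enumerate}
\end{lemma}

We claim that if $ST\le M^{2-4\gamma}$, then the laws of $\widehat{\OT}$ under $\PP_0$ and $\PP_1$ are at total variation distance $o(1)$.

Suppose first that $n\wedge T\le M^{1-\gamma/2}$. The stream can be generated from $n\wedge T$ fresh samples. With probability at least $1-M^{1-\gamma r/2}=1-o(1)$, no leaf receives $r$ of them. Fewer than $r$ bits of a table miss some column. By Proposition \ref{prop:BNS}, their law given $\GIP(\xi_i)$ is within $O(e^{-b/4^r})$ of uniform. Summing over the leaves proves the claim in this case.

Now suppose that $n\wedge T>M^{1-\gamma/2}$. If $n=\infty$, Lemma \ref{lem:lift} applies directly. If $n<\infty$, condition on everything in the datasets except the revealed bits. This information is independent of $\xi$. By Chernoff's bound, with probability $1-o(1)$ no leaf has more than $nM^{\gamma-1}$ data points. On that event the lemma applies again.

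Call a leaf \emph{active} if it lies in $\cA$. Call an internal node active if more than $D$ of its children are active. Fix the values of all nodes of height $h$, and generate everything below them as before. Let $\tau_h$ be the largest change in the probability of an event $\cF\subseteq\{v\text{ is inactive}\}$ when the value of one height-$h$ node $v$ is flipped. The maximum is over $v$, $\cF$, and the fixed values. By Lemma \ref{lem:lift}, $\tau_0\lesssim M^{1-C_0}$.

Let $v$ have height $h+1$, and condition on the height-$h$ values that are not below $v$. Split $\cF$ according to the set $I$ of active children of $v$, where $|I|\le D$. Setting the values of the children outside $I$ to zero changes the probability of this part by at most $m\tau_h$. What remains depends only on the values in $I$. By Lemma \ref{lem:module}, their law does not depend on the value of $v$. Hence $\tau_{h+1}\le m2^{m+1}\tau_h$, and the choice of $C_0$ gives $\tau_R\lesssim1/M$.

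An active root requires $|\cA|\ge D^R$. By Markov's inequality, this has probability $O(M^{-\gamma}\log M)$. Together with the bound on $\tau_R$, this proves the claim.

\step{Completing the proof} Choose the largest $M=m^R$ with $\delta\vee\eps\le\delta_M$. If $\mathsf R^\eps\le\delta$, then by \eqref{eq:gap} and Markov's inequality, thresholding $\widehat{\OT}$ recovers $\theta$ with probability $1-o(1)$. The claim therefore forces
\[
ST>M^{2-4\gamma}\gtrsim(\delta\vee\eps)^{-(2-4\gamma)/(2/(d-2)+5\gamma)}.
\]
The exponent tends to $d-2$ as $\gamma\to0$. Choosing $\gamma$ and then $\delta_0$ small enough proves part (1). \qed

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:module}}\label{app:module}

We build a module with many outputs that divides the number of useful queries by a large factor $G$, while losing only a factor $G^{\gamma/4}$ in size and drive. We then iterate it. Fix an integer $q\ge4$ with $(q-1)^{\gamma/4}\ge8$.

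\step{Patterns} There are laws $P^0,P^1$ on $K\times\Delta$ binary matrices, with $K,\Delta$ depending only on $q$, such that:
\begin{itemize}
\item every row contains a zero;
\item no row is all zero under $P^1$, and exactly half of the rows are all zero under $P^0$;
\item any $q$ entries have the same joint law under $P^0$ and $P^1$.
\end{itemize}
To see this, write $f(0)=\sum_{i=0}^q\lambda_if(8^i)$ for polynomials of degree at most $q$. The Lagrange coefficients are rational and sum to $1$. They satisfy $|\lambda_i|\le7^{-i}\prod_{j\ge1}(1-8^{-j})^{-1}\le\frac76\,7^{-i}$. So the measures $\sum_i\lambda_i^+\delta_{8^i}$ and $\delta_0+\sum_i\lambda_i^-\delta_{8^i}$ have equal moments up to order $q$, and a common mass of at most $2$. Add the same atom at $1$ to both to make the mass $2$, and clear denominators. We obtain two multisets of $K$ integers with equal power sums up to order $q$. The first contains no zeros, and exactly half of the second is zero.

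Let $\Delta=8^q+1$. Assign the integers to the rows in random order, and draw each row uniformly with the assigned number of ones. The mean of a product of at most $q$ entries is a symmetric polynomial of degree at most $q$ in these integers. It is therefore the same under both laws.

\step{The base graph} Let $\ell\ge1$ and $G_0=(q-1)^\ell$. Take layers $V_0,\dots,V_\ell$ of size $N$. For each $j\ge1$ and $(a,a')\in[K]\times[\Delta]$, join $V_j$ to $V_{j-1}$ by a perfect matching. These are the \emph{down edges} of $V_j$. In each layer $j<\ell$, take two permutations $\sigma$ and add the \emph{pool edges} $v\to\sigma(v)$. For some $\alpha=\alpha(q,\ell)>0$ and all large $N$, these can be chosen so that:
\begin{enumerate}
\item[(a)] at least $\frac18\min(|Z|,N-|Z|)$ pool edges leave any $Z\subseteq V_j$, for $j<\ell$;
\item[(b)] any set $E$ of at most $\alpha N$ edges touches at least $(1-1/G_0)|E|$ vertices.
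\end{enumerate}
Choose all matchings and permutations independently and uniformly. Property (a) holds with probability $1-o(1)$ by Proposition \ref{prop:Fri}, since equally many pool edges enter and leave $Z$. If (b) fails, some $v\le\alpha N$ vertices span at least $(1+1/G_0)v$ edges. For $\alpha\le1/4$, the probability of this is at most
\[
\sum_{1\le v\le\alpha N}\binom{(\ell+1)N}{v}2^{(K\Delta+2)v}\Big(\frac{2v}N\Big)^{(1+1/G_0)v}
\le\sum_{1\le v\le\alpha N}\Big(C_{q,\ell}\Big(\frac vN\Big)^{1/G_0}\Big)^v,
\]
which is $o(1)$ when $\alpha$ is small.

\step{The lifted network} Let $z'\in\{0,1\}^{V_\ell}$. Above each base vertex $v$, place \emph{nodes} $(v,c)$ with $c=(c_0,\dots,c_{\ell-1})\in\{0,1\}^\ell$. For $v\in V_\ell$, use the convention $c_\ell=z'_v$. Put $w_j=2\cdot4^{\ell-j}$. The following edges do not depend on $z'$.
\begin{itemize}
\item A node in layer $0$ has an edge of capacity $w_0$ from its own input vertex.
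\item A node in layer $j\ge1$ has an edge of capacity $w_j/2$ to $\snk$. It also has $K$ \emph{hubs} $(v,c,a)$, each joined to it by an incoming edge of capacity $w_j/K$.
\item Each $v\in V_\ell$ has an output $o_v$, with a unit edge from every node above $v$ and an edge of capacity $2^\ell-1$ to $\snk$.
\end{itemize}
The input of a layer-$0$ node $(v,c)$ is set to $c_0$.

We now add \emph{wires} of capacity $w_*=8\Delta w_0$. A pool edge $u\to v$ gives the wires $(u,c)\to(v,c)$. For each $v\in V_j$ with $j\ge1$, and each value of $(c_j,\dots,c_{\ell-1})$, draw an independent pattern $Y\sim P^{c_j}$. The down edge $(a,a')$ from $v$ to $u$ gives the wires
\[
(u,c\oplus Y_{aa'}e_{j-1})\longrightarrow(v,c,a),
\]
where $e_{j-1}$ is the unit vector of bit $c_{j-1}$. Each base edge thus induces a bijection between two fibers. Lastly, rename the nodes in each fiber, together with their hubs, by an independent uniform permutation.

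The wires are encoded by inputs of a fixed network. Consider a wire with tail $u$ and possible heads $v_1,\dots,v_{2^\ell}$. Replace it by an edge $u\to\snk$ and, for each $i$, an input, an auxiliary vertex $h_i$, an edge from that input to $h_i$, and edges $h_i\to u$ and $h_i\to v_i$. All of these edges have capacity $w_*$. Set input $i$ to $1$ exactly when $v_i$ is the true head $v$. After minimizing over the auxiliary labels, these edges contribute
\[
w_*p_u+w_*(1-p_up_v)=w_*+w_*(p_u-p_v)_+
\]
to the cut. This is the contribution of the wire plus a constant. We have now defined a fixed network and an encoding. It has $N$ outputs, between $N$ and $AN$ inputs, and load at most $A$, where $A=C_q\ell4^\ell$.

\step{The drive is $1$} We may work with the wires themselves. Label a node $(v,c)$ in layer $j$ by $c_0\vee\dots\vee c_j$. Label a hub by the OR of the tails of its wires, and label $o_v$ by $z'_v$. By the properties of the patterns, a node labeled $1$ has all of its hubs labeled $1$, and a node labeled $0$ has exactly half. No wire is cut. Every node in a layer $j\ge1$ contributes $w_j/2$ to the cut, and every output contributes $2^\ell-1$. The cut therefore equals a constant $\kappa$.

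We construct a flow from the inputs labeled $1$ that delivers $\kappa$ to $\snk$ and one unit to each $o_v$ with $z'_v=1$. Each node in layer $\ell$ labeled $1$ sends one unit to its output, which forwards $2^\ell-1$ units to $\snk$. Each node in a layer $j\ge1$ sends $w_j/2$ to $\snk$.

Proceed downward, assuming that every node of layer $j$ labeled $1$ sends out at most $w_j$ net. This holds for $j=\ell$. Each node of layer $j$ draws what it needs equally from its hubs labeled $1$, at most $w_j/K$ from each. Each of these hubs draws from one tail labeled $1$.

Fix $c$. The total demand on the nodes $\{(u,c):u\in V_{j-1}\}$ is at most $2Nw_j$, because it comes from hubs indexed by $c$ or $c\oplus e_{j-1}$. The demand on any one of these nodes is at most $\Delta w_j$. Let each node supply the average demand, which is at most $2w_j=w_{j-1}/2$. The imbalance of a subset $Z$ is at most $\Delta w_j\min(|Z|,N-|Z|)$. By (a) and the max-flow min-cut theorem, the pool wires can route it. Including the flow to $\snk$, each node labeled $1$ sends out at most $w_{j-1}$ net. This completes the induction, and layer $0$ draws from the inputs.

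For this flow $f$ and any labeling $p$ with the prescribed inputs,
\[
\cut(p)\ge\sum_{e=(u,v)}f_e(p_u-p_v)=\kappa+\sum_vz'_v(1-p_{o_v}).
\]
This proves \eqref{eq:drive} with drive $1$.

\step{Queries reveal few outputs} Let $I$ be a set of at most $\alpha N$ inputs. We show that their joint law depends on $z'$ only through a fixed set of at most $|I|/G$ coordinates, where $G=G_0/2$.

The inputs in $I$ concern a set $E$ of base edges and a set $B_0\subseteq V_0$, each of size at most $|I|$. Let $H$ be the graph formed by $E$ and $B_0$. For a vertex set $B$, obtain $\operatorname{core}(B)$ from $H$ by repeatedly deleting a degree-one vertex outside $B$ together with its edge. Recursively, let $B_j$ be the set of vertices of $V_j$ with more than $q$ down edges in $\operatorname{core}(B_{j-1})$.

By (b), the sum of $\deg(v)-2$ over the non-isolated vertices of a core is at most $2|I|/G_0$. In $\operatorname{core}(B_{j-1})$, only vertices of $B_{j-1}$ contribute negative terms, each equal to $-1$. Hence
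\[
(q-1)|B_j|\le|B_{j-1}|+2|I|/G_0,\qquad\text{and so}\qquad|B_\ell|\le2|I|/G_0.
\]

Let $H_j$ be the lift of $H$ that retains only the bits $c_j,\dots,c_{\ell-1}$. It is well defined, because the flip of each bit is determined by higher bits. Mark the nodes of $H_j$ above $B_j$ with their bit $c_j$. Let $\mathsf V_j$ be the isomorphism class of this marked lift, where isomorphisms fix the base graph. Then $\mathsf V_\ell$ is determined by $z'_{B_\ell}$. Because of the random renaming, the inputs in $I$ can be sampled from $\mathsf V_0$ alone. It remains to sample $\mathsf V_{j-1}$ from $\mathsf V_j$ without using $z'$.

The graph $H_{j-1}$ is a two-sheeted lift of $H_j$, described by a sign on each edge. The signs are pattern entries on the down edges of layer $j$, and zero elsewhere. Signs above edges outside $\operatorname{core}(B_{j-1})$ do not affect $\mathsf V_{j-1}$. Indeed, process the deleted vertices in reverse order, and swap sheets above each one to set the signs on its deleted edge to zero. This moves no mark. The remaining signs come from independent patterns, one for each node of $H_j$ in layer $j$. Above $B_j$, the mark specifies the law of the pattern. Above any other vertex, at most $q$ entries are needed, and their law does not depend on $c_j$. This gives the required sampling rule.

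\step{Iteration} Choose $\ell$ so large that $G\ge2$ and $A\le G^{\gamma/4}$. For a large integer $h$, let $N=\lceil G^h/\alpha\rceil$. Start from the module with $N$ inputs, each joined to a single output by a unit edge, and encode $z'$ by $N$ copies of itself. It has load $1$ and drive $N$.

Compose $h$ of the modules constructed above in front of it, scaling each one so that its drive covers the load of the next. The result has $m\in[N,A^hN]$ inputs, and its ratio of drive to load is at least $N/A^h$. Any set of fewer than $G^h$ inputs has a law that does not depend on the output bit. Put $D=\lfloor\min\{G^h-1,N/A^h\}\rfloor$. Then $D\le m$, and
\[
\liminf_{h\to\infty}\frac{\log D}{\log m}\ge\frac{1-\gamma/4}{1+\gamma/4}>1-\gamma.
\]
Fix a large $h$ and rescale the load to $1$. \qed

\subsection{Proof of Lemma \ref{lem:embed}}\label{app:embed}

Discard loops, and add a return edge $\snk\to\src$ of capacity $W_0$.

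\step{Routing} Let $\mathbb L=\{\pm1/L,\pm2/L,\dots,\pm1\}$. A \emph{line of type $i$} is an axis-parallel line in the grid $\mathbb L^{d-1}$ whose $i$th coordinate is free. Assign to each vertex $v$ a distinct line $(*,a_2(v),\dots,a_{d-1}(v))$ of type $1$. Require $a_2(v)$ to lie in a fixed subset of $\mathbb L$ of size $\lfloor2L/C\rfloor$, where $C$ is a large constant. This is possible with $L\asymp N^{1/(d-2)}$.

For $g\in\mathbb L^{d-1}$, set
\[
\Lambda_j(v)=(g_1,\dots,g_{j-1},*,a_{j+1}(v),\dots,a_{d-1}(v)).
\]
Replace an edge $(u,v)$ by the path that follows $\Lambda_1(u),\Lambda_2(u),\dots$ up to the first $j$ with $\Lambda_j(u)=\Lambda_j(v)$, and then descends to $\Lambda_1(v)$. Such a $j$ exists, since $j=d-1$ qualifies. Consecutive lines on this path meet at a grid point. For a switch, create one path to each head, using vectors $g$ that differ only in the sign of $g_1$. These two paths have disjoint interiors. The bit selects which of the two first arcs is present, and all other arcs are always present. Every arc inherits the capacity of its edge.

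All paths can be given disjoint interiors. Route the edges one at a time, with $g$ uniform. For $j\ge2$, the line $\Lambda_j(u)$ is uniform among $(2L)^{j-1}$ lines with the same last $d-1-j$ coordinates. At most $(2L)^{j-1}/C$ vertices share these coordinates, and each accounts for $O(1)$ lines already used. A union bound gives a conflict probability of $O(1/C)<1$. The subdivided network has $O(N)$ vertices and total capacity $W\lesssim W_0$.

\step{The measures} Describe a line of type $i$ by its coordinates $a\in\mathbb R^{d-1}$, with $a_i=0$, and associate with it the point $y=(a/d^3,\,i/d)$. An arc joins lines of types $j$ and $j+1$ that meet at some grid point $g$. Associate with it the point
\[
x=(g,\zeta/d),\qquad\zeta=j+\frac{g_{j+1}^2-g_j^2}{2d}.
\]
Both points lie in $[-1,1]^d$. Define
\[
\sigma(x,y)=\frac1{2d}\sum_{l\ne i}(g_l-a_l)^2+\frac{g_i^2-g_j^2-(i-j)(g_{j+1}^2-g_j^2)}{2d}+\frac{(i-j)(i-j-1)}2.
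\]
On expanding, the only terms that involve both $x$ and $y$ are $-\langle g,a\rangle/d-i\zeta=-d^2\langle x,y\rangle$. Hence
\begin{equation}\label{eq:slack}
\tfrac12\|x-y\|^2=\phi(x)+\psi(y)+d^{-2}\sigma(x,y),
\end{equation}
where $\phi$ depends only on $j$ and on the squares of the coordinates of $g$.

If $i\in\{j,j+1\}$, the last two terms of $\sigma$ vanish. Otherwise, their sum is at least $1/2$. So $\sigma=0$ when $y$ is an endpoint of the arc, and $\sigma\ge1/(2dL^2)=:d\eta$ for every other line.

For the first arc $e_*$ of the return path, increase $\zeta$ by $\eta$. After adjusting $\phi$ at this point, \eqref{eq:slack} holds with $\sigma$ replaced by $\sigma-\eta(i-1)$. For this arc, $\sigma$ now equals $0$ at the tail and $-\eta$ at the head, and it is at least $\eta$ elsewhere.

Let $\mu_\xi$ give mass $w_e/W$ to the point of each present arc $e$. Let $\nu$ give each line the total mass of the present arcs that leave it. The two options of a switch have the same tail, the same mass, and the same value of $\phi$. Thus $\nu$ and $C_*:=\int\phi\,d\mu_\xi+\int\psi\,d\nu$ do not depend on $\xi$.

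\step{The cost} A maximum flow, closed up through the return path, is a circulation $f$. Send mass $f_e/W$ from each arc to its head, and the rest to its tail. Conservation of flow makes this a coupling of $\mu_\xi$ and $\nu$. It has $\int\sigma=-\eta F/W$.

Conversely, let $p$ be a minimum cut of the original network, and give the interior of each path the label of its head. For every arc $e=(u,v)$ and every line $y$,
\[
\sigma(x_e,y)+\eta p_y\ge\eta\min(p_u,p_v).
\]
This includes $e_*$, whose tail has label $0$ and whose head has label $1$. Every coupling therefore has
\[
\int\sigma\ge\frac\eta W\sum_{e=(u,v)}w_e\big(\min(p_u,p_v)-p_u\big)=-\frac{\eta F}W.
\]
By \eqref{eq:slack}, the lemma holds with $\lambda=\eta/(d^2W)$. \qed

\subsection{Proof of Lemma \ref{lem:lift}}\label{app:lift}

Set $\tau=M^{-C_0}$, $\rho=M^{-\gamma}$, and $J=\lceil2(C_0+2)/\gamma\rceil+1$. We attach to the algorithm auxiliary players who put a leaf into $\cA$ at a rate proportional to its influence. Their own messages also carry information, so each of them is monitored in turn.

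\step{Windows and monitors} Feed the algorithm $\lceil2TM^{2\gamma-1}\rceil$ windows of samples, whose lengths are independent Poisson variables with mean $M^{1-2\gamma}$. Add a counter to the state, and stop updating after $T$ samples. The state now has $S'=S+O(\log M)$ bits, and the run is completed with probability $1-o(1)$. There are at most $M$ windows.

The \emph{view} of a window is $U=(U_i)_{i\in[M]}$, where $U_i$ is the multiset of pairs $(\pi,\xi(\pi))$ sampled from leaf $i$. Given $\xi$, the $U_i$ are independent Poisson samples with $\EE|U_i|\le\rho$. \emph{Player $0$} receives the incoming state and this view. It generates the order and the remaining content of the window privately, and announces the outgoing state.

In each window, players $j=1,\dots,J$ also receive the incoming state. Player $j$ has its own independent view, with $2^j$ times the intensity. By the choice of $r$, every player has $\PP(|U_i|\ge r)\le(2^J\rho)^r\le\tau$.

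Player $j+1$ acts as follows. Given its view $U$, let $U^-$ be obtained by keeping each sample with probability $1/2$. Let $\mathsf m$ be the message that player $j$ would send on view $U^-$. Let $Q_{i,u}$ be the law of $\mathsf m$ given $U$ and $U_i^-=u$. The player announces a set that contains each $i$ independently with probability
\begin{equation}\label{eq:monitor}
\rho\,\EE\big[\sH^2(Q_{i,U_i^-},Q_{i,\emptyset})\,\big|\,U\big]\,\mathbf 1\{|U_i|<r\}.
\end{equation}
The transcript consists of all messages, and $\cA$ is the union of all announced sets. Given $\xi$ and the incoming state, the messages within a window are independent.

\step{The size of $\cA$} Fix $\xi$ and the incoming state. Let $e_j$ be the expected size of the set announced by player $j$, and let $E_j$ be the entropy of the message of player $j$.

Condition on the view $U$ of player $j+1$, and let $Q$ be the law of $\mathsf m$. If $|U_i|<r$, then $U_i^-=\emptyset$ has probability at least $2^{-r}$. The triangle inequality for $\sH$ gives
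\[
\EE\,\sH^2(Q_{i,U_i^-},Q_{i,\emptyset})\le2(1+2^r)\,\EE\,\sH^2(Q_{i,U_i^-},Q)\le2^{r+1}I(U_i^-;\mathsf m),
\]
where $I(\cdot\,;\cdot)$ is mutual information. The $U_i^-$ are independent, so these informations sum to at most the entropy of $Q$. Unconditionally, $U^-$ has the law of the view of player $j$. Averaging over $U$ therefore yields $e_{j+1}\le2^{r+1}\rho E_j$.

We have $E_0\le S'$. The binary entropy of $p$ is at most $2p\log(1/\tau)+\tau^2$, so $E_j\le2e_j\log(1/\tau)+M\tau^2$ for $j\ge1$. For large $M$, it follows that
\[
e_1\le S',\qquad e_{j+1}\le M^{-\gamma/2}(e_j+\tau).
\]
Hence $\sum_je_j\le3S'$ and, since $S'\le M^2$, also $e_J\le2\tau$. Summing over the windows gives $\EE|\cA|\lesssim STM^{2\gamma-1}\log M$, which proves (1).

\step{Influence is matched by announcements} Fix $i$ and the other tables. For a given incoming state, let $P^j_u$ be the law of the message of player $j$ when $U_i=u$. This kernel does not depend on $\xi_i$. Let $p_j$ be the probability that player $j$ announces $i$, and put $p_{J+1}=0$. Then
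\begin{equation}\label{eq:influence}
\EE\,\sH^2(P^j_{U_i},P^j_\emptyset)\le p_{j+1}/\rho+6\tau,\qquad0\le j\le J.
\end{equation}
For $j<J$, note that $P^j_u$ is the average of $Q_{i,u}$ over the other components of the view of player $j+1$. The bound follows from joint convexity and \eqref{eq:monitor}, at a cost of $\tau$ for the indicator. For $j=J$, the message is nonempty with probability at most $2\tau$, and at most $4\tau$ given $U_i=\emptyset$. The bound then follows by comparing $\sH^2$ with total variation.

\step{Factoring the transcript} Let $\mathcal U$ be the set of multisets of fewer than $r$ switch--bit pairs from leaf $i$. Define reference kernels, which do not depend on $\xi_i$, by
\[
\bar P^j=(1-\tau)P^j_\emptyset+\frac\tau{|\mathcal U|}\sum_{u\in\mathcal U}P^j_u.
\]
For $u\in\mathcal U$ we have $P^j_u\le\Gamma\bar P^j$, where $\Gamma=|\mathcal U|/\tau$ and $\log\Gamma\lesssim\log M$. By convexity, $\sH^2(P^j_u,\bar P^j)\le\sH^2(P^j_u,P^j_\emptyset)+\tau$. Let $\bar P$ be the law of the transcript generated by the reference kernels.

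Let $\mathsf T$ record which switches of leaf $i$ each player samples in each window. Its law does not depend on $\xi_i$. Outside an event of probability $O(M\tau)$, every player samples fewer than $r$ of them. Assign each player who samples fewer than $r$ to the first column of $\xi_i$ that it does not read. Let $Z_a$ be the product of the ratios $P^j_{U_i}/\bar P^j$, evaluated at the actual messages, over the players of all windows assigned to column $a$. Outside the exceptional event, a transcript $\mathsf M$ has probability
\begin{equation}\label{eq:factor}
\PP(\mathsf M\mid\mathsf T,\xi_i)=\bar P(\mathsf M)\prod_{a=1}^rZ_a.
\end{equation}
For fixed $\mathsf M$ and $\mathsf T$, the factor $Z_a$ does not depend on column $a$.

\step{Bounding the factors} For $0\le t\le\Gamma$ and $0<s\le1/\log\Gamma$, Taylor's formula gives
\[
t^{1+s}-1-(1+s)(t-1)\le2es\,(t\log t-t+1)\le Cs\log\Gamma\,(\sqrt t-1)^2.
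\]
Thus $P\le\Gamma\bar P^j$ implies $\int(dP/d\bar P^j)^s\,dP\le1+2Cs\log\Gamma\,\sH^2(P,\bar P^j)$. Take $s=\rho/(2C\log\Gamma)$, and fix $\xi_i$.

Let $V$ be the sum of $p_1+\dots+p_J$ over all windows. The contribution $V'$ of one window is determined by its incoming state. By \eqref{eq:influence} and the independence of the players, this window multiplies $Z_a^s$ by a factor with conditional mean at most $e^{V'+O(\tau)}$. It avoids announcing $i$ with conditional probability at most $e^{-V'}$. Iterating over the windows,
\[
\EE\big[Z_a^se^{-V}\big]\le2,\qquad\EE\big[e^V\mathbf 1\{i\notin\cA\}\big]\le1.
\]
Put $\Theta=2s^{-1}\log(1/\tau)\lesssim M^\gamma\log^2M$. Splitting according to whether $V>\log(1/\tau)$, we obtain
\[
\PP(Z_a>e^\Theta,\ i\notin\cA)\le3\tau.
\]

Now let $\cF\subseteq\{i\notin\cA\}$. At a total cost of $O(M\tau)$ in $\PP(\cF\mid\xi_i)$, we may discard the exceptional event and replace each $Z_a$ in \eqref{eq:factor} by $Z_a\mathbf 1\{Z_a\le e^\Theta\}$. The new factor still does not depend on column $a$. Apply Proposition \ref{prop:BNS} for each fixed $\mathsf M$ and $\mathsf T$. For uniform $\xi_i$, this yields
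\[
\big|\EE\,(-1)^{\GIP(\xi_i)}\PP(\cF\mid\xi_i)\big|\le e^{r\Theta-b/4^r}+O(M\tau)=O(M\tau),
\]
because $b\ge M^{2\gamma}$. The same proposition shows that each value of $\GIP$ has probability $\frac12+O(\tau)$. This proves (2). \qed

\end{document}
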